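# Random Projections Detect Feasibility from Their Step Lengths: A Sharp Series Test

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how fast the random projection method can reduce its residual when closed convex sets in $\mathbb R^n$ have no common point, and how slowly when they have one. The sets are sampled independently from an arbitrary distribution with finite mean squared distance, and a common point is one that lies in almost every set. Group the step lengths into dyadic blocks and add the Euclidean norms of the blocks. We prove that this series converges almost surely if a common point exists and diverges almost surely otherwise. Its expectation lies between $D/6$ and $K_nD$, where $D$ is the initial distance to the intersection and $K_n$ depends only on $n$. The same holds for a weighted series of root mean square residuals. This yields an exact test for the monotone rates that can bound the residual from below on a feasible problem, with threshold $1/(t\log^2t)$ for the squared residual. Two sets in the plane show sharpness. In infinite dimension, no test based on step lengths and residuals can decide feasibility.

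**Index Terms—** Convex feasibility, random projection, lower bounds, self-contracted sequences.

## I. Introduction

This paper concerns what a run of the random projection method reveals about the existence of a common point of closed convex sets. The question comes from Nedić [12]. Let $x_t$ be the iterates, $\hat x_t$ their averages, and $\mathscr R(x)$ half the mean squared distance from $x$ to a sampled set. For finitely many sets, [12, Proposition 5] shows that a common point exists if and only if $x_t$ converges and $\mathscr R(x_t)\to0$ almost surely. In that case $\mathsf E[\mathscr R(\hat x_t)]=O(1/t)$ by [12, Proposition 6]. An example in [12] shows that the condition $\mathscr R(x_t)\to0$ alone is not sufficient.

We determine how far the criterion and the rate can be improved. The two questions have a common answer, because the *speed* at which the residual vanishes decides feasibility. Consider the series

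$$T=\sum_{i\ge0}\Big(\sum_{2^i\le k<2^{i+1}}\|x_k-x_{k-1}\|^2\Big)^{1/2},\qquad S=\sum_{k\ge1}\sqrt{\frac{2\mathscr R(x_{k-1})}{k}}.\tag{1}$$

Our main result holds for i.i.d. sampling from any finite or infinite collection of closed convex sets in $\mathbb R^n$ for which $\mathscr R$ is finite. Let $X$ be the set of points lying in almost every set. Then both series converge almost surely if $X\neq\emptyset$, and both diverge almost surely if $X=\emptyset$. Moreover, their expectations are comparable to $\mathrm{dist}(x_0,X)$, with constants that depend on neither the sets nor the sampling probabilities. The series $T$ involves only the observed step lengths.

It follows that every feasible problem of this kind satisfies $\liminf_t t(\log t)^2\mathscr R(\hat x_t)=0$ almost surely. Every infeasible one satisfies $\limsup_t t(\log t)^{2+\epsilon}\mathscr R(x_t)=\infty$ almost surely, for each $\epsilon>0$. We construct pairs of planar sets showing that both exponents are sharp. We also construct a feasible problem in $\ell^2$ and an infeasible problem in the plane that have identical step lengths and residuals along every sample path.

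The closest earlier work is that of Siegel and Wojtowytsch [15]. They characterize the energy decay of deterministic gradient flows of convex functions with a minimizer. In that setting they found the threshold $1/(t\log^2t)$ and the contrast between finite and infinite dimension. For stochastic gradient descent they obtain summability of the expected excess values. Their finite-dimensional argument rests on the finite length of self-contracted curves, due to Manselli and Pucci [10] and Daniilidis *et al.* [5]. Böhm and Daniilidis [2] established self-contractedness for averaged projections, and for every second iterate of alternating projections on two sets.

These arguments do not apply directly to random projections. The residual need not be monotone, and the iterates need not be self-contracted. Their path can have infinite length even for two sets in the plane (see [1], which also gives positive results for polyhedral cones). We show instead that the points at which the residual first reaches successive dyadic levels are self-contracted up to a lag and a small random error. For the converse, we use a comparison of dependent and independent sums in the spirit of decoupling theory [7].

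Other work on the method includes rates under regularity conditions [9], [11] and worst-case bounds for the last iterate on feasible problems [8], [14]. Almost sure $o(1/t)$ rates for general stochastic iterations with an almost supermartingale structure are given in [4]. We are not aware of an earlier characterization of feasibility by the step lengths or residuals of random projections.

Section II gives the setting and two known theorems. Section III proves the lower bound, the upper bound and the resulting test. Section IV contains the rates and the examples, and Section V closes with comments.

**Notation.** We write $\|x\|$ for the Euclidean norm, $\Pi_Y[x]$ for the projection on a closed convex set $Y$, and $a^+=\max\{a,0\}$. We set $\mathrm{dist}(x,\emptyset)=\infty$. The abbreviation *a.s.* means almost surely.

## II. Problem, Algorithm, Assumptions

Let $\{X_i,\ i\in\mathscr I\}$ be a collection of subsets of $\mathbb R^n$ and let $\omega$ be a random index. Define

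$$d(x,\omega)=\mathrm{dist}(x,X_\omega),\qquad r(x)=\big(\mathsf E[d(x,\omega)^2]\big)^{1/2},\qquad \mathscr R(x)=\tfrac12r(x)^2.$$

The random projection method is

$$x_k=\Pi_{X_{\omega_k}}[x_{k-1}]\qquad\text{for }k\ge1.\tag{2}$$

**Assumption 1:** Each $X_i\subseteq\mathbb R^n$ is nonempty, closed and convex. For every $x$, the variable $d(x,\omega)$ is measurable and $r(x)<\infty$.

**Assumption 2:** The $\omega_k$ are independent copies of $\omega$, and $x_0$ is deterministic.

An independent random initial point can be handled by conditioning on it. The function $r$ is convex and continuous. We let $X=\{x\mid r(x)=0\}$ and call the problem *feasible* if $X\ne\emptyset$. When $\mathscr I$ is countable and every index has positive probability, we have $X=\bigcap_iX_i$.

Let $\mathscr F_k$ be the $\sigma$-field generated by $\omega_1,\dots,\omega_k$. Put

$$g_k=d(x_{k-1},\omega_k)=\|x_k-x_{k-1}\|,$$

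so that $\mathsf E[g_k^2\mid\mathscr F_{k-1}]=r(x_{k-1})^2$. With $B_i=\{2^i,\dots,2^{i+1}-1\}$, define

$$G_i=\sum_{k\in B_i}g_k^2,\qquad S_i=\sum_{k\in B_i}\frac{r(x_{k-1})}{\sqrt k}.$$

The series in (1) are then $T=\sum_i\sqrt{G_i}$ and $S=\sum_iS_i$.

Our basic relation is that, surely for all $z\in\mathbb R^n$ and $k\ge 1$,

$$\|x_k-z\|^2\le\|x_{k-1}-z\|^2+2d(z,\omega_k)^2-\tfrac12g_k^2.\tag{3}$$

To verify it, let $f=\frac12d(\cdot,\omega_k)^2$, $x=x_{k-1}$, $v=\nabla f(x)$ and $v'=\nabla f(z)$, so that $x_k=x-v$. The function $f$ is nonnegative and convex with a 1-Lipschitz gradient. Hence $\|\nabla f\|^2\le2f$ and, by [13, Theorem 2.1.5],

$$f(z)\ge f(x)+v^T(z-x)+\tfrac12\|v-v'\|^2.$$

Consequently,

$$\begin{aligned}\|x-v-z\|^2-\|x-z\|^2&\le2f(z)-2f(x)+\|v\|^2-\|v-v'\|^2\\&\le2f(z)-2f(x)+\tfrac12\|v\|^2+\|v'\|^2\le4f(z)-f(x),\end{aligned}$$

which is (3).

We use two known results. A sequence $v_0,\dots,v_J$ is *self-contracted* if $\|v_{i+1}-v_c\|\le\|v_i-v_c\|$ whenever $0\le i<c\le J$. The first result is [5, Theorem 3.3], in the form for sequences given in [2, relation (1)].

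**Theorem 1:** For each $n$ there is a constant $\Lambda_n\ge1$ such that every self-contracted sequence $v_0,\dots,v_J$ in $\mathbb R^n$ satisfies $\sum_{i<J}\|v_{i+1}-v_i\|\le\Lambda_n\|v_0-v_J\|$.

The second is the conditional Borel–Cantelli lemma (see [3]).

**Theorem 2:** Let $\{\mathscr H_i\}$ be a filtration and let $\xi_i$ be random variables with values in $[0,1]$.

(a) We have $\sum_i\xi_i<\infty$ a.s. on the event $\sum_i\mathsf E[\xi_i\mid\mathscr H_i]<\infty$.

(b) If each $\xi_i$ is $\mathscr H_{i+1}$-measurable, then $\sum_i\mathsf E[\xi_i\mid\mathscr H_i]<\infty$ a.s. on the event $\sum_i\xi_i<\infty$.

## III. Existence of a Common Point

### A. Lower Bound

We first show that small steps, or small residuals, force a common point to exist. The proof selects one iterate at random from each block and bounds the distances between the selected points.

**Proposition 1:** Let Assumptions 1 and 2 hold, and let $Z$ be either $T$ or $S$. If $\Pr\{Z<\infty\}>0$, then $X\neq\emptyset$. Furthermore, $\mathrm{dist}(x_0,X)\le6\,\mathsf E[Z]$.

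*Proof:* Choose $s_i$ uniformly in $B_i$, independently of each other and of $\{\omega_k\}$. Let $v_i=x_{s_i-1}$, so that $v_0=x_0$. Fix $i$ and write $N=2^i$ and $\mathscr H_i=\mathscr F_{N-1}$. For $s\in B_i$ define

$$Q(s)=\sum_{k=s}^{4N-1}d(x_{s-1},\omega_k)^2,$$

and let $Q_i=Q(s_i)$. Summing (3) with $z=v_i$ over $s_i\le k<s_{i+1}$ gives

$$\|v_{i+1}-v_i\|^2\le2Q_i.\tag{4}$$

Conditionally on $\mathscr F_{s-1}$, the variable $Q(s)$ is a sum of at most $3N$ independent copies of $g_s^2$.

Let $Z_i=\sqrt{G_i}$ if $Z=T$, and $Z_i=S_i$ if $Z=S$. We claim that, for both $\psi(t)=t$ and $\psi(t)=1-e^{-t}$,

$$\mathsf E\big[\psi(\sqrt{Q_i})\mid\mathscr H_i\big]\le4\,\mathsf E\big[\psi(Z_i)\mid\mathscr H_i\big].\tag{5}$$

Suppose first that $Z=S$. By Jensen's inequality,

$$\mathsf E\big[\psi(\sqrt{Q(s)})\mid\mathscr F_{s-1}\big]\le\psi\big(\sqrt{3N}\,r(x_{s-1})\big).$$

By concavity, the average of the right side over $s\in B_i$ is at most $\psi(\sqrt6S_i)\le\sqrt6\,\psi(S_i)$. This gives (5).

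Suppose next that $Z=T$. Fix $\theta>0$ and let $\pi_s=\mathsf E[1-e^{-\theta g_s^2}\mid\mathscr F_{s-1}]$. Then

$$\mathsf E\big[1-e^{-\theta Q(s)}\mid\mathscr F_{s-1}\big]\le1-(1-\pi_s)^{3N}\le\min\{1,3N\pi_s\}.$$

The average of the right side over $s\in B_i$ is at most $\min\{1,3\sum_{s\in B_i}\pi_s\}$. Put $W_s=\exp(-\theta\sum_{N\le k<s}g_k^2)$. A minimum of two numbers is at most any convex combination of them, and $e^{-\theta G_i}\le W_s$. Therefore

$$\min\Big\{1,3\sum_{s\in B_i}\pi_s\Big\}\le1-e^{-\theta G_i}+3\sum_{s\in B_i}W_s\pi_s.$$

We have $W_s\pi_s=\mathsf E[W_s-W_{s+1}\mid\mathscr F_{s-1}]$ and $\sum_{s\in B_i}(W_s-W_{s+1})=1-e^{-\theta G_i}$. Hence

$$\mathsf E\big[1-e^{-\theta Q_i}\mid\mathscr H_i\big]\le4\,\mathsf E\big[1-e^{-\theta G_i}\mid\mathscr H_i\big].$$

Relation (5) follows by integrating in $\theta$, using the classical formulas

$$\sqrt t=\int_0^\infty\frac{1-e^{-\theta t}}{2\sqrt\pi\,\theta^{3/2}}\,d\theta,\qquad1-e^{-\sqrt t}=\int_0^\infty\frac{1-e^{-\theta t}}{2\sqrt\pi\,\theta^{3/2}}\,e^{-1/(4\theta)}\,d\theta.$$

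Now take $\psi(t)=1-e^{-t}$ and work on the event $Z<\infty$. There $\sum_i\psi(Z_i)<\infty$, and each $Z_i$ is $\mathscr H_{i+1}$-measurable. Applying in turn Theorem 2(b), relation (5) and Theorem 2(a), we obtain $\sum_i\psi(\sqrt{Q_i})<\infty$ a.s. on this event. Thus $\sum_i\sqrt{Q_i}<\infty$, and by (4) the points $v_i$ converge to some $v$. For $k\in B_{i+1}$,

$$d(v,\omega_k)\le\|v-v_i\|+\sqrt{Q_i},$$

so $d(v,\omega_k)\to0$.

By the strong law of large numbers, a.s. we have $\frac1t\sum_{k\le t}d(x,\omega_k)\to\mathsf E[d(x,\omega)]$ for all $x$ in a countable dense set. Since $d(\cdot,\omega)$ is 1-Lipschitz, this then holds for all $x$ simultaneously. Taking $x=v$ shows that $v\in X$.

Finally, suppose $\mathsf E[Z]<\infty$. Then $v\in X$ a.s., and (4) gives $\mathrm{dist}(x_0,X)\le\sum_i\sqrt{2Q_i}$. Taking expectations and using (5) with $\psi(t)=t$, we get $\mathrm{dist}(x_0,X)\le4\sqrt2\,\mathsf E[Z]$. ∎

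### B. Upper Bound

We need a version of Theorem 1 that allows additive errors (see [6] for other relaxations of self-contractedness). One additional coordinate absorbs the errors. In what follows, $\Lambda=\Lambda_{n+1}$.

**Lemma 1:** Let $w_0,\dots,w_J\in\mathbb R^n$ and $\epsilon_i\ge0$ satisfy $\|w_{i+1}-w_c\|\le\|w_i-w_c\|+\epsilon_i$ whenever $0\le i<c\le J$. Then

$$\ell:=\sum_{i<J}\|w_{i+1}-w_i\|\le2\Lambda\|w_0-w_J\|+4\Lambda^2\sum_{i<J}\epsilon_i.$$

*Proof:* Let $\theta=1/(2\Lambda)$, $t_0=0$ and $t_{i+1}=t_i+\theta\|w_{i+1}-w_i\|+\epsilon_i/\theta$. Fix $i<c$ and put $b=\|w_{i+1}-w_c\|$. The hypothesis gives $b^2-\|w_i-w_c\|^2\le2b\epsilon_i$. Since $t_c-t_{i+1}\ge\theta b$, we also have

$$(t_c-t_i)^2-(t_c-t_{i+1})^2\ge2(t_{i+1}-t_i)(t_c-t_{i+1})\ge2b\epsilon_i.$$

Thus the sequence $(w_i,t_i)$ is self-contracted in $\mathbb R^{n+1}$. Theorem 1 yields

$$\ell\le\Lambda\Big(\|w_0-w_J\|+\theta\ell+\theta^{-1}\sum_{i<J}\epsilon_i\Big),$$

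and the result follows by rearranging. ∎

For the next two lemmas, let Assumptions 1 and 2 hold with $X\ne\emptyset$ and $r(x_0)>0$. Put $D=\mathrm{dist}(x_0,X)$. By (3), a.s.

$$\|x_k-\Pi_X[x_0]\|\le D\qquad\text{for all }k.\tag{6}$$

For $j\ge0$ define

$$\lambda_j=2^{-j}r(x_0),\qquad L_j=\{x\mid r(x)\le\lambda_j\},\qquad\tau_j=\inf\{k\ge0\mid x_k\in L_j\},$$

$$y_j=x_{\tau_j},\qquad h_j=\mathrm{dist}(y_j,L_{j+3}).$$

The sets $L_j$ are closed, convex and nested. They contain $X$, so $h_j\le D$. We call $I_j=\{k\mid\tau_j<k\le\tau_{j+1}\}$ the $j$th *phase*, which may be empty. The event $k\in I_j$ belongs to $\mathscr F_{k-1}$. We write $\mathsf E_j$ for the expectation conditioned on $\mathscr F_{\tau_j}$.

**Lemma 2:** All $\tau_j$ are finite a.s., and

$$\mathsf E_j\big[|I_j|\big]\le\frac{11h_j^2}{\lambda_j^2},\qquad\mathsf E_j\big[\|y_{j+1}-y_j\|^2\big]\le4h_j^2.\tag{7}$$

Moreover, $\mathsf E[S]$ and $\mathsf E[T]$ are at most $28\sum_j\mathsf E[h_j]$.

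*Proof:* We have $\tau_0=0$. Suppose that $\tau_j<\infty$ a.s., and condition on $\mathscr F_{\tau_j}$. For an integer $t\ge\tau_j$ let $\sigma=\min\{t,\tau_{j+1}\}$. Summing (3), we obtain for every $\mathscr F_{\tau_j}$-measurable $z$,

$$\mathsf E_j\Big[\|x_\sigma-z\|^2+\frac12\sum_{\tau_j<k\le\sigma}r(x_{k-1})^2\Big]\le\|y_j-z\|^2+2r(z)^2\,\mathsf E_j[\sigma-\tau_j].\tag{8}$$

Take $z=\Pi_{L_{j+3}}[y_j]$. Then $r(z)\le\lambda_j/8$, while $r(x_{k-1})>\lambda_j/2$ for $k\in I_j$. Therefore

$$\mathsf E_j\big[\|x_\sigma-z\|^2\big]+\tfrac3{32}\lambda_j^2\,\mathsf E_j[\sigma-\tau_j]\le h_j^2.$$

Letting $t\to\infty$ gives the first bound in (7), and hence $\tau_{j+1}<\infty$ a.s. Fatou's lemma gives $\mathsf E_j[\|y_{j+1}-z\|^2]\le h_j^2$, and the second bound follows by Minkowski's inequality.

Next take $z=y_j$ in (8). For every $t\ge1$,

$$\mathsf E_j\Big[\sum_{k\in I_j,\,k\le t}r(x_{k-1})^2\Big]\le4\lambda_j^2\,\mathsf E_j\Big[\sum_{k\in I_j,\,k\le t}1\Big].$$

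Multiplying by $t^{-1/2}-(t+1)^{-1/2}$ and summing over $t$, we get

$$\mathsf E_j\Big[\sum_{k\in I_j}\frac{r(x_{k-1})^2}{\sqrt k}\Big]\le4\lambda_j^2\,\mathsf E_j\Big[\sum_{k\in I_j}\frac1{\sqrt k}\Big].\tag{9}$$

Let $\mu_k=\lambda_j$ for $k\in I_j$, and $\mu_k=0$ if $k$ belongs to no phase. In the latter case the method has already reached $X$, so $g_k=r(x_{k-1})=0$ a.s. The sequence $\mu_k$ is nonincreasing. With the convention $0/0=0$, put

$$U=\sum_k\frac{\mu_k}{\sqrt k},\qquad V_i=\sum_{k\in B_i}\frac{g_k^2}{\mu_k\sqrt k},\qquad V=\sum_iV_i.$$

Since $\sum_{k\in I_j}k^{-1/2}\le2\sqrt{|I_j|}$, relation (7) gives $\mathsf E[U]\le7\sum_j\mathsf E[h_j]$. Relation (9) gives $\mathsf E[V]\le4\,\mathsf E[U]$.

From $r\le\mu+r^2/(4\mu)$ we obtain $\mathsf E[S]\le\mathsf E[U]+\mathsf E[V]/4\le2\,\mathsf E[U]$. To bound $T$, note that $G_i\le\mu_{2^i}2^{(i+1)/2}V_i$, so

$$\sqrt{G_i}\le\tfrac12\big(\mu_{2^i}2^{(i+1)/2}+V_i\big).$$

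By monotonicity, $\mu_{2^i}2^{i/2}\le2\sum_{2^{i-1}<k\le2^i}\mu_k/\sqrt k$. Thus $T\le\sqrt2\,U+V/2$, and $\mathsf E[T]\le4\,\mathsf E[U]$. ∎

It remains to bound $\sum_jh_j$. We would like to apply (8) with $z$ equal to a later point $y_c$, but that point depends on the samples in the current phase. The next lemma therefore controls all points of a deeper sublevel set at once.

**Lemma 3:** Let $q\ge2$ be an integer, let $M=(n+1)q$, and define

$$e_j=\sup_{z\in L_{j+M}}\big(\|y_{j+1}-z\|-\|y_j-z\|\big)^+.$$

Then $\mathsf E_j[e_j]\le13\cdot2^{-q}h_j$.

*Proof:* By the strong Markov property we may treat $y_j$ as deterministic. If $h_j=0$, then $y_{j+1}=y_j$ and $e_j=0$. Assume $h_j>0$ and let $w=(y_{j+1}-y_j)/h_j$, so that $\mathsf E_j[\|w\|^2]\le4$.

For $z\in L_{j+M}$ put $\zeta=(z-y_j)/h_j$ and $u=\zeta/(1+\|\zeta\|)$. The resulting points $u$ form a subset $C$ of the unit ball. Define

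$$F(u)=\frac{\|w-\zeta\|^2-\|\zeta\|^2}{1+\|\zeta\|}=(1-\|u\|)\|w\|^2-2w^Tu.$$

This random function has Lipschitz constant at most $\|w\|^2+2\|w\|$, whose conditional expectation is at most 8. For each fixed $u\in C$, relations (3) and (7) give

$$\mathsf E_j[F(u)^+]\le\frac2{h_j^2}\,\mathsf E_j\Big[\sum_{k\in I_j}d(z,\omega_k)^2\Big]=\frac{2r(z)^2}{h_j^2}\,\mathsf E_j\big[|I_j|\big]\le22\cdot4^{-M}.$$

Let $\delta=3\cdot4^{-q}$. By comparing volumes, a maximal $\delta$-separated subset of $C$ has at most $(3/\delta)^n=4^{qn}$ points. Every point of $C$ is within $\delta$ of this subset. Hence $\Phi=\sup_{u\in C}F(u)^+$ satisfies

$$\mathsf E_j[\Phi]\le8\delta+22\cdot4^{qn-M}=46\cdot4^{-q}.$$

For all $\zeta$ under consideration,

$$\|w-\zeta\|^2\le\|\zeta\|^2+\Phi(1+\|\zeta\|)\le\big(\|\zeta\|+\Phi/2+\sqrt\Phi\big)^2.$$

Thus $e_j\le h_j(\Phi/2+\sqrt\Phi)$, and $\mathsf E_j[e_j]\le(23\cdot4^{-q}+7\cdot2^{-q})h_j\le13\cdot2^{-q}h_j$. ∎

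The error decays exponentially in $q$, while the lag $M$ grows only linearly. This lets us close the estimate.

**Proposition 2:** Let Assumptions 1 and 2 hold, and let $X\neq\emptyset$. Let $q\ge2$ be the least integer with $2^q\ge104(n+1)q\Lambda^2$, and put $K_n=252(n+1)q\Lambda$. Then $\mathsf E[S]$ and $\mathsf E[T]$ are at most $K_n\,\mathrm{dist}(x_0,X)$.

*Proof:* If $r(x_0)=0$, both series vanish a.s. Otherwise, let $M=(n+1)q$, and fix $J\ge1$ and $p\in\{0,\dots,M-1\}$. Put

$$w_i=y_{p+iM},\qquad\epsilon_i=\sum_{j=p+iM}^{p+(i+1)M-1}e_j.$$

If $c\ge i+2$, then $w_c\in L_{j+M}$ for every $j$ in this sum. Telescoping gives $\|w_{i+1}-w_c\|\le\|w_i-w_c\|+\epsilon_i$. For $c=i+1$ this inequality is trivial.

Since $M\ge3$, we have $h_{p+iM}\le\|w_{i+1}-w_i\|$. By (6), $\|w_0-w_J\|\le2D$. Lemma 1 therefore gives

$$\sum_{i<J}h_{p+iM}\le4\Lambda D+4\Lambda^2\sum_{j<(J+1)M}e_j.$$

Let $H=\sum_{j<JM}\mathsf E[h_j]$, which is finite. We sum over $p$, take expectations, and use Lemma 3 together with $h_j\le D$:

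$$H\le4M\Lambda D+52M\Lambda^22^{-q}(H+MD)\le4M\Lambda D+\tfrac12(H+MD).$$

Hence $H\le9M\Lambda D$. Letting $J\to\infty$ and applying Lemma 2 completes the proof. ∎

### C. The Test

Propositions 1 and 2 together give the main result.

**Proposition 3:** Let Assumptions 1 and 2 hold, and let $Z$ be either series in (1). Then $Z<\infty$ a.s. if $X\ne\emptyset$, and $Z=\infty$ a.s. if $X=\emptyset$. In both cases,

$$\tfrac16\,\mathrm{dist}(x_0,X)\le\mathsf E[Z]\le K_n\,\mathrm{dist}(x_0,X).$$

For finitely many sets, each sampled with probability at least $p_{\min}>0$, the almost sure dichotomy also holds for the simpler series

$$\sum_{k\ge1}\frac{\|x_k-x_{k-1}\|}{\sqrt k}.\tag{10}$$

Indeed, (10) is at most $T$ by the Cauchy–Schwarz inequality. In the other direction, $g_k\ge r(x_{k-1})$ whenever a farthest set is sampled, so

$$\mathsf E\big[\min\{1,g_k/\sqrt k\}\mid\mathscr F_{k-1}\big]\ge p_{\min}\min\{1,r(x_{k-1})/\sqrt k\}.$$

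By Theorem 2(b), $S<\infty$ a.s. on the event that (10) converges.

Proposition 3 also extends to the stochastic gradient method $x_k=x_{k-1}-\nabla f(x_{k-1},\omega_k)$. Assume that each $f(\cdot,\omega)$ is nonnegative and convex on $\mathbb R^n$ with a 1-Lipschitz gradient, and that $f(x,\cdot)$ is integrable for every $x$. Put $d=\sqrt{2f}$ and $g_k=d(x_{k-1},\omega_k)$, and define $r$, $X$, $S$ and $T=\sum_i\sqrt{G_i}$ from these. The proofs used only relation (3), the 1-Lipschitz property of $d(\cdot,\omega)$, and the fact that the sublevel sets of $r$ are closed and convex. All three still hold. Thus the sampled losses alone determine whether a point of zero expected loss exists.

## IV. Sharpness

### A. Planar Problems with Prescribed Steps

In the examples, two sets $X_1$ and $X_2$ are sampled uniformly and $x_0\in X_2$. We put $\omega_0=2$ and let $\nu_k$ be the number of $t\in\{1,\dots,k\}$ with $\omega_t\ne\omega_{t-1}$. Then $\nu_k\le k$, and $\nu_k/k\to1/2$ a.s. As in [12], the averages are $\hat x_t=\frac1t\sum_{k=1}^tx_{k-1}$.

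A positive sequence $\{b_i\}$ is *log-convex* if $b_{i+1}/b_i$ is nondecreasing. By the Cauchy–Schwarz inequality, a convergent sum of positive geometric sequences is log-convex.

**Proposition 4:** Let $\{b_i\}_{i\ge1}$ be positive, strictly decreasing and log-convex. There are closed convex sets $X_1,X_2\subset\mathbb R^2$ and a point $x_0\in X_2$ such that, surely,

$$g_k=b_{\nu_{k-1}+1}\mathbf 1_{\{\omega_k\ne\omega_{k-1}\}},\qquad r(x_{k-1})=\frac{b_{\nu_{k-1}+1}}{\sqrt2}\qquad\text{for }k\ge1,\tag{11}$$

$$\min\{r(x_t),r(\hat x_t)\}\ge\frac{b_2}{2b_1}\,b_{t+1}\qquad\text{for }t\ge1.\tag{12}$$

The sets intersect if and only if $\sum_ib_i/\sqrt i<\infty$.

*Proof:* The angles $\phi_i=\arccos(b_{i+1}/b_i)\in(0,\pi/2)$ are nonincreasing. Denote their limit by $\phi$ and define

$$\beta_i=\frac\phi2+\sum_{l\ge0}(-1)^l(\phi_{i+l}-\phi).$$

Then $\beta_i+\beta_{i+1}=\phi_i$ and $0\le\beta_{i+2}\le\beta_i\le\phi_1$. Let $z_0=0$, and for $i\ge1$ put

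$$u_i=\big(\sin\beta_i,\,(-1)^i\cos\beta_i\big),\qquad z_i=z_{i-1}+b_iu_i,\qquad P_i=\{x\mid u_i^T(x-z_i)\ge0\}.$$

Let $X_1$ be the intersection of the $P_i$ with $i$ odd, and $X_2$ the intersection of those with $i$ even. Let $x_0=z_0$.

Since $u_i^Tu_{i+1}=-\cos\phi_i$, we have $u_{i+1}^T(z_{i+1}-z_{i-1})=b_{i+1}-b_i\cos\phi_i=0$. So for $i\ge2$ the boundary of $P_i$ passes through both $z_{i-2}$ and $z_i$. The first coordinates of the $z_i$ are nondecreasing, and they increase strictly every two steps.

For even $i$, the set $P_i$ is the region above a line of slope $-\tan\beta_i$, and these slopes are nondecreasing. Hence $z_0,z_2,z_4,\dots$ lie on the graph of a convex piecewise linear function supported by all these lines. They therefore belong to $X_2$. The same argument, after reflection in the horizontal axis, shows that $z_1,z_3,\ldots\in X_1$. Here the boundary of $P_1$ supports the graph at its endpoint $z_1$, because $\beta_1\ge\beta_3$.

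The projection of $z_{i-1}$ on $P_i$ is $z_i$. Thus $z_i$ is also its projection on the smaller set $X_1$ if $i$ is odd, or $X_2$ if $i$ is even. It follows that $x_k=z_{\nu_k}$, which gives (11).

To prove (12), consider the affine function

$$\Gamma(x)=\frac{u_t^T(z_t-x)}{\cos\beta_t}+\frac{u_{t+1}^T(z_{t+1}-x)}{\cos\beta_{t+1}}.$$

It does not depend on the second coordinate of $x$ and is nonincreasing in the first. Hence $\Gamma(x)\ge\Gamma(z_t)\ge b_{t+1}$ on the convex hull of $z_0,\dots,z_t$, which contains $x_t$ and $\hat x_t$. On the other hand, $\cos\beta_i\ge b_2/b_1$, so

$$\Gamma(x)\le\frac{b_1}{b_2}\big(\mathrm{dist}(x,X_1)+\mathrm{dist}(x,X_2)\big)\le\frac{2b_1}{b_2}\,r(x).$$

This proves (12).

Finally, a.s. $k/3\le\nu_{k-1}+1\le k$ for all large $k$. By (11) and monotonicity, $S$ converges a.s. exactly when $\sum_ib_i/\sqrt i$ converges. Proposition 3 gives the last assertion. ∎

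For instance, $b_i=1/i$ gives a feasible problem whose path a.s. has infinite length. So $T$ cannot be replaced by $\sum_kg_k$ in Proposition 3.

### B. Convergence Rate

We can now determine exactly which monotone rates can bound the residual from below on a feasible problem.

**Proposition 5:** Let $\{a_t\}$ be positive and nonincreasing.

(a) If $\sum_ta_t/\sqrt t=\infty$, then every feasible problem satisfying Assumptions 1 and 2 has, a.s.,

$$\liminf_{t\to\infty}\frac{r(x_t)}{a_t}=\liminf_{t\to\infty}\frac{r(\hat x_t)}{a_t}=0.$$

(b) If $\sum_ta_t/\sqrt t<\infty$, then there is a feasible problem with two sets in $\mathbb R^2$ for which, surely, $r(x_t)\ge a_t$ and $r(\hat x_t)\ge a_t$ for all $t\ge1$.

*Proof:* (a) We have $\sum_{t\ge1}r(x_t)/\sqrt t\le\sqrt2\,S$. By convexity of $r$,

$$\sum_{t\ge1}\frac{r(\hat x_t)}{\sqrt t}\le\sum_{k\ge1}r(x_{k-1})\sum_{t\ge k}t^{-3/2}\le3S.$$

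Since $S<\infty$ a.s., neither lower limit can be positive.

(b) By monotonicity, $\sum_{j\ge0}2^{j/2}a_{2^j}<\infty$. Put

$$b_i=\sum_{j\ge0}a_{2^j}\exp(-i/2^j).$$

This sequence is strictly decreasing and log-convex, and

$$\sum_ib_i/\sqrt i\le\sqrt\pi\sum_j2^{j/2}a_{2^j}<\infty.$$

For $2^j\le t<2^{j+1}$ we have $b_{t+1}\ge e^{-2}a_{2^j}\ge e^{-2}a_t$. Apply Proposition 4 and dilate the sets by the factor $2e^2b_1/b_2$. ∎

The same series governs how fast the residual can vanish without a common point.

**Proposition 6:** Let $\{a_t\}$ be positive.

(a) If $\sum_ta_t/\sqrt t<\infty$, then every infeasible problem satisfying Assumptions 1 and 2 has $\limsup_tr(x_t)/a_t=\infty$ a.s.

(b) If $\sum_ta_t/\sqrt t=\infty$ and $\{a_t\}$ is strictly decreasing and log-convex, then there is an infeasible problem with two sets in $\mathbb R^2$ for which, a.s., $r(x_t)\le a_t$ for all large $t$.

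*Proof:* In (a), a finite upper limit would give $S<\infty$, an event of probability zero by Proposition 3. For (b), apply Proposition 4 with $b_i=a_{3i}$. By monotonicity $\sum_ib_i/\sqrt i=\infty$, so the sets are disjoint. The bound follows from (11), since a.s. $3(\nu_t+1)\ge t$ for all large $t$. ∎

Taking $a_t=\sqrt{2/(t\log^\gamma(t+1))}$ gives the thresholds stated in the introduction. For every $\gamma>2$, some intersecting planar pair has $\mathscr R(\hat x_t)\ge1/(t\log^\gamma(t+1))$ for all $t$. For $\gamma=2$ this fails a.s. on every feasible problem in $\mathbb R^n$. At the same time, some disjoint planar pair a.s. has $\mathscr R(x_t)\le1/(t\log^2(t+1))$ for all large $t$. In particular, even summability of $\mathscr R(x_t)$ does not imply feasibility.

The lower limit in Proposition 5(a) cannot in general be replaced by a limit, just as for gradient flows [15, Example 2.9]. Given positive $\epsilon_t\to0$, choose increasing times $t_j$ with $\sum_j\sqrt{\epsilon_{t_j}}<\infty$, and let $a_t=\sum_{j:\,t_j\ge t}\sqrt{2\epsilon_{t_j}/t_j}$. Then $\sum_ta_t/\sqrt t<\infty$. Proposition 5(b) gives one feasible planar problem with $\mathscr R(\hat x_t)\ge\epsilon_t/t$ surely at every $t=t_j$.

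### C. The Role of Dimension

Our last example shows that Proposition 3 has no counterpart in infinite dimension, whatever series is used.

**Proposition 7:** There are two closed subspaces of $\ell^2$ and two disjoint closed convex sets in $\mathbb R^2$, each pair with an initial point, that have the following property under uniform sampling. For every index sequence $\{\omega_k\}$, the two problems produce identical sequences $\{g_k\}$ and identical sequences $\{\mathscr R(x_k)\}$.

Moreover, for each $m\ge1$ there is a problem in $\mathbb R^{2m}$ with $\mathrm{dist}(x_0,X)=1$ for which both $\mathsf E[S]$ and $\mathsf E[T]$ are at least $\sqrt m/8$.

*Proof:* We use the standard direct sum of planes indexed by $j\ge1$. In the $j$th plane, let $X_2$ be the horizontal axis and let $X_1$ be the line through the origin at the acute angle $\theta_j$ with $\sin^2\theta_j=2^{-j}$. Let the $j$th component of $x_0$ be $(c_j,0)$, where $c_j\ge0$ and $0<\sum_jc_j^2<\infty$. Computing plane by plane shows that (11) holds with

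$$b_i^2=\sum_jc_j^2\,2^{-j}(1-2^{-j})^{i-1}.$$

The sequence $\{b_i\}$ is strictly decreasing and log-convex. For $2^{j-1}<i\le2^j$ we have $(1-2^{-j})^{i-1}\ge1/4$, so $b_i\ge c_j2^{-j/2}/2$. Consequently,

$$\sum_i\frac{b_i}{\sqrt i}\ge\frac14\sum_jc_j.\tag{13}$$

With $c_j=1/j$ this series diverges. Proposition 4 then gives two disjoint planar sets satisfying (11) with the same sequence $\{b_i\}$, which proves the first assertion.

For the second, keep only the first $m$ planes and let $c_j=m^{-1/2}$. Then $X=\{0\}$ and $\|x_0\|=1$. By (11), $r(x_{k-1})\ge b_k/\sqrt2$ and $\mathsf E[g_k]\ge b_k/2$. The bounds follow from (13) and the fact that $T$ dominates the series (10). ∎

## V. Discussion

For independent random projections in $\mathbb R^n$, the convergence condition in the feasibility criterion of [12] can be replaced by a series of step lengths. The expectation of this series measures the distance to the intersection, with no regularity condition on the sets. The companion series of residuals identifies exactly which monotone rates can persist as lower bounds on a feasible problem.

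Like the criterion of [12], the test is asymptotic and does not give a stopping rule. Our upper bounds concern sample paths and $\mathsf E[r(x_k)]$, and we do not claim that $\sum_k\sqrt{\mathsf E[\mathscr R(x_k)]/k}$ converges. We have also not determined the growth of the best constant in Proposition 2. Our results place it between the orders $\sqrt n$ and $n\Lambda_{n+1}\log(2n\Lambda_{n+1})$.
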